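# An admissible improvement on Kato's predictive density for a multivariate normal distribution with unknown mean and variance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the prediction of $m\ge1$ future observations from $N_d(\mu,\sigma^2I_d)$, given $n\ge2$ past observations, when both parameters are unknown and $d\ge3$. Kato (2009) proved that, under the Kullback–Leibler loss, the Bayesian predictive density for the prior $\|\mu\|^{-(d-2)}\sigma^{-1}$ dominates the best invariant one. We show that Kato's density is itself inadmissible. Dividing it by the total sum of squares of the past and future observations, and renormalizing, strictly lowers the risk at every parameter value. The resulting density is generalized Bayes for an explicit prior depending on $n+m$, and it is minimax and admissible. A similar correction gives an admissible improvement for every member of a class of shrinkage priors defined by two monotonicity conditions.

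**Keywords** Admissibility · Bayesian prediction · Blyth's method · Kullback–Leibler divergence · Likelihood ratio ordering · Multivariate normal distribution · Shrinkage prior

## 1 Introduction

Suppose that $X_1,\dots,X_n,Y_1,\dots,Y_m$ are independent $N_d(\mu,\sigma^2I_d)$ vectors and that $\theta=(\mu,\sigma)\in\mathbb R^d\times(0,\infty)$ is unknown. Throughout, $d\ge3$, $n\ge2$, $m\ge1$ and $N=n+m$. Having observed $X=(X_1,\dots,X_n)$, we wish to estimate the density $p(y|\theta)$ of $Y=(Y_1,\dots,Y_m)$. The Kullback–Leibler risk of a predictive density $\hat p(y|x)$ is

$$R(\theta,\hat p)=E_\theta\log\frac{p(Y|\theta)}{\hat p(Y|X)} .$$

A possibly improper prior $\pi$ yields the Bayesian predictive density

$$\hat p_\pi(y|x)=\frac{\int p(y|\theta)p(x|\theta)\,\pi(\mathrm d\theta)}{\int p(x|\theta)\,\pi(\mathrm d\theta)} .$$

When $\sigma$ is known, the theory is well developed. Komaki (2001) improved on the best invariant predictive density with the harmonic prior $\|\mu\|^{-(d-2)}$. George et al. (2006) extended this to superharmonic priors, and Brown et al. (2008) gave conditions for admissibility.

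When $\sigma$ is unknown, the benchmark is the density $\hat p_R$ obtained from the right invariant prior $\sigma^{-1}\mathrm d\mu\,\mathrm d\sigma$, which is minimax (Liang and Barron 2004). Komaki (2006, 2007) obtained asymptotic improvements on it. Kato (2009, Theorem 3) proved that $\hat p_R$ is dominated in finite samples by the density $\hat p_{LT}$ obtained from

$$\pi_{LT}(\mathrm d\theta)=\|\mu\|^{-(d-2)}\sigma^{-1}\mathrm d\mu\,\mathrm d\sigma ,$$

a prior that he credits to Lin and Tsai (1973). Boisbunon and Maruyama (2014) embedded $\pi_{LT}$ in a family of priors that improve on $\hat p_R$, and also treated $d=1,2$ with $n=2$. Fourdrinier et al. (2018) carried Kato's theorem over to scale mixtures of normals.

These results all compare a new procedure with $\hat p_R$. They do not say whether the new procedure can be improved in turn. Admissibility has been established for related problems, including point estimation of $\mu$ with unknown $\sigma$ (Maruyama and Strawderman 2021, 2023) and prediction in Gamma models (Komaki 2026). As far as we know, the admissibility of $\hat p_{LT}$ has not been decided.

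We prove that $\hat p_{LT}$ is inadmissible and construct an admissible replacement. Let

$$\hat p^*_{LT}(y|x)\ \propto\ \frac{\hat p_{LT}(y|x)}{\sum_{i=1}^n\|x_i\|^2+\sum_{i=1}^m\|y_i\|^2},\tag{1}$$

normalized as a density in $y$. Then

$$R(\theta,\hat p^*_{LT})<R(\theta,\hat p_{LT})<R(\theta,\hat p_R)\qquad\text{for every }\theta ,$$

and no predictive density dominates $\hat p^*_{LT}$. The density (1) is generalized Bayes for the prior

$$\pi^*_{LT}(\mathrm d\theta)=E\left[\frac1{N\|\mu\|^2+\sigma^2\chi^2_{Nd-2}}\right]\pi_{LT}(\mathrm d\theta),\tag{2}$$

where the expectation is over the chi-square variable. We obtain these statements from a theorem on a class of priors. The class also contains the two priors that bound the family of Boisbunon and Maruyama for $d\ge3$.

Section 2 introduces the class, identifies the corrected density as a Bayesian one, and states the main result, Theorem 3. Section 3 contains its proof. Like Kato, we use the Poisson representation of the noncentral chi-square distribution. We apply it to the posterior distribution as well as to the sampling distribution, and we compare the two by likelihood ratio ordering.

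## 2 Main results

### 2.1 Prediction with the right invariant and shrinkage priors

We use the notation

$$a=\frac d2,\quad \alpha=na,\quad b=\alpha-a,\quad r=\frac nN,\quad \delta=\frac mN,\quad \eta=\frac1{\sigma^2},\quad \xi=\frac{\|\mu\|^2}{2\sigma^2}.$$

Thus $r+\delta=1$, $\alpha\ge3$ and $b\ge\alpha/2\ge a$. Put $X_{n+i}=Y_i$, and for $2\le k\le N$ let

$$T_k=\frac12\sum_{i=1}^k\|X_i\|^2,\qquad U_k=\frac{k\|\bar X_k\|^2}{2T_k},\qquad U=U_n,$$

where $\bar X_k$ is the mean of $X_1,\dots,X_k$. We ignore the null set on which $T_k=0$ or $U_k\in\{0,1\}$. The sampling distribution has the familiar representation

$$\eta T_kU_k\mid K_k\sim \mathrm{Gamma}(a+K_k),\qquad \eta T_k(1-U_k)\sim\mathrm{Gamma}\{(k-1)a\},\qquad K_k\sim\mathrm{Poisson}(k\xi),\tag{3}$$

where the second variable is independent of the other two. Gamma variables have unit rate unless a second argument is given.

The following results are known.

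**Theorem 1**

(a) (Liang and Barron 2004) *The density $\hat p_R$ is minimax.*

(b) (Kato 2009) *For all $\theta$, $R(\theta,\hat p_{LT})<R(\theta,\hat p_R)$.*

(c) (Boisbunon and Maruyama 2014) *Let $m=1$ and $1\le s<d/2$. Suppose that $\mu|(\gamma,\eta)\sim N_d(0,\gamma\eta^{-1}I_d)$ and that $(\gamma,\eta)$ has density $h(\gamma)\eta^{-s-1}$ on $(0,\infty)^2$, where*

$$\{\gamma+1/(n+1)\}^{s-1}\le h(\gamma)\le(\gamma+1/n)^{s-1}.\tag{4}$$

*Then the Bayesian predictive density dominates $\hat p_R$.*

Kato proves (b) for $m=1$. The general case follows by writing both predictive densities as products of one-step predictive densities. Part (c) is Theorem 3.2 of the arXiv version of the cited paper, with their $\nu$ and $\lambda$ equal to $d/2-s$ and $1/(1+\gamma)$.

We consider priors $\pi$ under which $\mu/\|\mu\|$ is uniform on the sphere and, independently, $(\xi,\eta)$ has density

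$$f(\xi)\,\eta^{-s-1},\qquad \xi>0,\ \eta>0.\tag{5}$$

With respect to $\mathrm d\mu\,\mathrm d\eta$, such a prior has density proportional to $f(\xi)\xi^{1-a}\eta^{a-s-1}$. We impose the following condition.

**Condition (A)** $1\le s\le d/2$, the function $f$ is positive and nondecreasing, and $\xi^{1-s}f(\xi)$ is nonincreasing.

The choice $f(\xi)=\xi^{s-1}$ gives the prior $\|\mu\|^{-(d-2s)}\sigma^{-1}\mathrm d\mu\,\mathrm d\sigma$. In particular, $\pi_{LT}$ corresponds to $s=1$ and $f=1$. The priors in Theorem 1(c) have the form (5) with

$$f(\xi)=\frac1{\Gamma(a)}\int_0^\infty z^{a-2}e^{-z}h(\xi/z)\,\mathrm dz .$$

They therefore satisfy (A) whenever $h$ is nondecreasing and $\gamma^{1-s}h(\gamma)$ is nonincreasing. This covers $h(\gamma)=(\gamma+c)^{s-1}$ for every $c\in[1/(n+1),1/n]$.

Averaging the density of $(X_1,\dots,X_k)$ over the direction of $\mu$ gives

$$L_k(\xi,\eta)=\left(\frac\eta{2\pi}\right)^{ka}e^{-\eta T_k}\sum_{j=0}^\infty e^{-k\xi}\frac{(k\xi)^j}{j!}\,\frac{(\eta T_kU_k)^j}{(a)_j},\tag{6}$$

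where $(a)_j=\Gamma(a+j)/\Gamma(a)$. Let $M_k=\iint L_k(\xi,\eta)f(\xi)\eta^{-s-1}\mathrm d\xi\,\mathrm d\eta$, so that $\hat p_\pi=M_N/M_n$. Lemma 1 below shows that, under (A), these integrals are finite and $\hat p_\pi$ has finite risk.

### 2.2 Admissible improved prediction

For a prior satisfying (A), define

$$\hat p^*_\pi(y|x)=\frac{(T_n/T_N)^s}{\varphi(x)}\,\hat p_\pi(y|x),\qquad \varphi(x)=\int\left(\frac{T_n}{T_N}\right)^s\hat p_\pi(y|x)\,\mathrm dy\in(0,1).\tag{7}$$

For $\pi=\pi_{LT}$ this is (1).

**Theorem 2** *Under (A), $\hat p^*_\pi$ is the Bayesian predictive density for the prior $\pi^*$ under which $\mu/\|\mu\|$ is uniform and, independently, $(\xi,\eta)$ has density $f^*(\xi)/\eta$, where*

$$f^*(\xi)=\frac1{\Gamma(s)}\int_0^\infty v^{s-1}(1+v)^{1-Na}f\{(1+v)\xi\}\,e^{-N\xi v}\,\mathrm dv .\tag{8}$$

*Moreover, $0<f^*(\xi)\le C/(1+\xi)$ for some constant $C$.*

*Proof* By (6), $L_N(\xi,\eta)=\eta^{Na}e^{-N\xi-\eta T_N}\Phi(\xi\eta)$ for a function $\Phi$ depending on the data. Insert the identity

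$$T_N^{-s}=\frac{\eta_0^s}{\Gamma(s)}\int_0^\infty v^{s-1}e^{-v\eta_0T_N}\mathrm dv$$

into the integral defining $M_N$. This gives

$$M_NT_N^{-s}=\frac1{\Gamma(s)}\iiint v^{s-1}\eta_0^{Na-1}e^{-N\xi_0-(1+v)\eta_0T_N}\,\Phi(\xi_0\eta_0)f(\xi_0)\,\mathrm d\xi_0\,\mathrm d\eta_0\,\mathrm dv .$$

For fixed $v$, the substitution $\eta=(1+v)\eta_0$, $\xi=\xi_0/(1+v)$ has Jacobian one and preserves $\xi_0\eta_0$. Hence

$$M_NT_N^{-s}=\iint L_N(\xi,\eta)f^*(\xi)\eta^{-1}\mathrm d\xi\,\mathrm d\eta .$$

So $M_NT_N^{-s}$ is the marginal density of $(X,Y)$ under $\pi^*$. Its integral over $y$ is $M_nT_n^{-s}\varphi<\infty$, and the ratio of the two is (7).

Condition (A) implies $f\{(1+v)\xi\}\le f(1)\{(1+v)\max(1,\xi)\}^{s-1}$. For $\xi\ge1$ it follows that $f^*(\xi)\le f(1)\xi^{s-1}(N\xi)^{-s}$. For $\xi\le1$, $f^*(\xi)$ is at most a constant times $\int_0^\infty v^{s-1}(1+v)^{s-Na}\mathrm dv$, which is finite because $Na>2s$. □

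When $s=1$ and $f=1$, formula (8) reads $f^*(\xi)=E\{1/(N\xi+\chi^2_{Nd-2}/2)\}$, which gives (2).

We now state the main theorem. Its proof is in Sect. 3.

**Theorem 3** *Let $d\ge3$, $n\ge2$ and $m\ge1$, put $\delta=m/(n+m)$, and let $\pi$ satisfy (A).*

(i) *For all $\mu\in\mathbb R^d$ and $\sigma>0$,*

$$R(\theta,\hat p_\pi)-R(\theta,\hat p^*_\pi)>\frac{s\,\delta\,(nd-4-2\delta)}{2n^2\,(d+\|\mu\|^2/\sigma^2)^2}>0 .\tag{9}$$

(ii) *The density $\hat p^*_\pi$ is admissible in the class of all predictive densities.*

Combining Theorems 1 and 3 gives two corollaries.

**Corollary 1** *Kato's density $\hat p_{LT}$ is inadmissible. The density $\hat p^*_{LT}$ in (1) is admissible and minimax, and $R(\theta,\hat p^*_{LT})<R(\theta,\hat p_{LT})<R(\theta,\hat p_R)$ for all $\theta$.*

**Corollary 2** *Let $m=1$, and let $\pi$ be a prior as in Theorem 1(c) for which $h$ is nondecreasing and $\gamma^{1-s}h(\gamma)$ is nonincreasing. Then $\hat p^*_\pi$ is admissible and minimax, and its risk is strictly smaller than that of $\hat p_\pi$ at every $\theta$.*

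We make no claim about functions $h$ that satisfy (4) but violate these monotonicity conditions. The prior $\pi^*$ depends on the sample sizes only through $N$, so one prior serves every split $N=n+m$ with $n\ge2$ and $m\ge1$.

### 2.3 Computation and size of the improvement

Define

$$g(w)=w^{ma}(r+\delta w)^{1-Na},\qquad 0\le w\le1.\tag{10}$$

For Kato's prior, the normalizing constant in (7) is a one-dimensional integral, and the risk gain can also be bounded from above. The following proposition is proved at the end of Sect. 3.2.

**Proposition 1** *For $\pi=\pi_{LT}$,*

$$\varphi=\frac{r(\alpha-1)}{{}_2F_1(\alpha-1,1;a;U)}\int_0^1w^{\alpha-2}g(w)\,{}_2F_1(\alpha,1;a;Uw)\,\mathrm dw .$$

*If in addition $nd\ge8$, then*

$$\frac{\delta}{8nd}\le\sup_\theta\{R(\theta,\hat p_{LT})-R(\theta,\hat p^*_{LT})\}\le\frac{4\delta}{nd-2}.$$

Thus the largest gain over $\hat p_{LT}$ has exact order $\delta/(nd)$. It is a modest gain, most relevant for small samples and long prediction horizons. By Theorem 3(ii), any further reduction of the risk at one parameter value must increase it at another.

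## 3 Proof of Theorem 3

### 3.1 Likelihood ratio ordering and auxiliary lemmas

We repeatedly use the following standard property of the likelihood ratio ordering. If the ratio of the density of $V$ to that of $W$ is nondecreasing, then $E\phi(V)\ge E\phi(W)$ for every nondecreasing $\phi$.

The first lemma describes the posterior distribution.

**Lemma 1** *Assume (A). Then $M_k$ is finite and $E_\theta|\log M_k|<\infty$ for $2\le k\le N$, so $\hat p_\pi$ has finite risk. Given $X=x$, the posterior distribution of $(\xi,\eta)$ is a mixture over a variable $J\in\{0,1,\dots\}$ with the following properties.*

(a) *Given $J=j$, the variables $\xi$ and $\eta$ are independent, $\eta T_n\sim\mathrm{Gamma}(\alpha+j-s)$, and $\xi$ has density proportional to $\xi^je^{-n\xi}f(\xi)$.*

(b) *$E(b+J\mid x)\le b/(1-U)$.*

*Proof* Integrating (6) term by term gives

$$M_k=(2\pi)^{-ka}T_k^{s-ka}\sum_{j\ge0}c_jU_k^j,\qquad c_j=\frac{\Gamma(ka+j-s)}{(a)_j}\,w_j,\qquad w_j=\int_0^\infty e^{-k\xi}\frac{(k\xi)^j}{j!}f(\xi)\,\mathrm d\xi .\tag{11}$$

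Each $w_j$ is positive and finite. Since $\xi^{1-s}f(\xi)$ is nonincreasing, the density proportional to $\xi^je^{-k\xi}f(\xi)$ has mean at most $(j+s)/k$. Equivalently, $w_{j+1}/w_j\le(j+s)/(j+1)$.

Put $b_k=(k-1)a$. Then

$$(j+a)(j+b_k)-(j+s)(j+ka-s)=(a-s)(b_k-s)\ge0,$$

and therefore

$$(j+1)c_{j+1}\le(b_k+j)c_j .\tag{12}$$

Hence the series in (11) lies between $c_0$ and $c_0(1-U_k)^{-b_k}$. By (3), $\log T_k$ and $\log(1-U_k)$ are integrable. This proves the first assertion.

Now take $k=n$, and let $J$ be the summation index in (6). Then (a) holds, and $P(J=j\mid x)\propto c_jU^j$. By (12), $J$ has a finite mean. Multiplying (12) by $U^{j+1}$ and summing over $j$ gives $E(J\mid x)\le U\{b+E(J\mid x)\}$, which is (b). □

The next lemma reduces a general exponent $s$ to $s=1$. It is a variant of the classical single-crossing comparison with an exponential distribution; see Barlow et al. (1963).

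**Lemma 2** *Let $G:[0,\infty)\to(0,1]$ be continuous and log-concave with $G(0)=1$. Let $s\ge1$ and $\lambda>s-1$, and let $Z_s$ have density proportional to $e^{-\lambda z}(e^z-1)^{s-1}$ on $(0,\infty)$. Then $EG(Z_s)\le\{EG(Z_1)\}^s$.*

*Proof* Choose $\kappa\ge0$ such that $EG(Z_1)=\lambda/(\lambda+\kappa)=Ee^{-\kappa Z_1}$. The function $\log G(z)+\kappa z$ is concave and vanishes at zero. So $G(z)-e^{-\kappa z}$ either vanishes identically or changes sign once, from nonnegative to negative. Its integral against $e^{-\lambda z}$ is zero, and $(e^z-1)^{s-1}$ is nondecreasing. Hence $EG(Z_s)\le Ee^{-\kappa Z_s}$.

The ratio of the density of $Z_s$ to the $\mathrm{Gamma}(s,\lambda)$ density, with rate $\lambda$, is proportional to $\{(e^z-1)/z\}^{s-1}$. This is nondecreasing, so $Ee^{-\kappa Z_s}\le\{\lambda/(\lambda+\kappa)\}^s$. □

**Lemma 3** *For $j\ge0$, put $\ell=\alpha+j$ and $A_j=(\ell-1)\int_0^1w^{\ell-2}g(w)\,\mathrm dw$, with $g$ as in (10). Then*

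$$\frac{\alpha-1}{\alpha-1+2\delta}\le A_j\le\frac{b+j}{b+j+\delta}.$$

*Proof* Differentiating (10) gives

$$w(r+\delta w)g'(w)=\delta\{\alpha-(\alpha-1)w\}g(w).\tag{13}$$

Thus $g$ increases from $g(0)=0$ to $g(1)=1$. Let $I_i=\int_0^1w^{\ell-2+i}g(w)\,\mathrm dw$ for $i=0,1$. Multiply (13) by $w^{\ell-2}$ and integrate by parts to get

$$1-(\ell-1)rI_0-\ell\delta I_1=\delta\alpha I_0-\delta(\alpha-1)I_1 .$$

Rearranging,

$$\frac1{I_0}=\ell-1+2\delta-\delta(j+1)\left(1-\frac{I_1}{I_0}\right).$$

Since $I_1\le I_0$, we obtain $A_j\ge(\ell-1)/(\ell-1+2\delta)$, which implies the lower bound.

Since $g$ is increasing, $I_1/I_0$ is at least the mean $1-1/\ell$ of the $\mathrm{Beta}(\ell-1,1)$ distribution. Therefore

$$\frac1{A_j}\ge1+\delta\,\frac{\ell+\alpha-1}{\ell(\ell-1)}\ge1+\frac\delta{\ell-\alpha/2}.$$

The last step uses $(\ell-\alpha/2)(\ell+\alpha-1)-\ell(\ell-1)=\alpha(j+1)/2>0$. Finally, $\ell-\alpha/2=j+\alpha/2\le j+b$. □

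### 3.2 Proof of Theorem 3(i)

By (7), the risk difference is

$$R(\theta,\hat p_\pi)-R(\theta,\hat p^*_\pi)=-E_\theta\log\frac{\varphi(X)}{r^s}-sD,\qquad D=E_\theta\log\frac{rT_N}{T_n}.\tag{14}$$

All terms are finite, because $D$ and $R(\theta,\hat p_\pi)$ are finite, $\varphi<1$, and risks are nonnegative. The next two lemmas bound $\varphi$ and $D$.

**Lemma 4** *Under (A),*

$$\varphi(x)\le r^s\left\{1+\frac{\delta(1-U)}b\right\}^{-s}.$$

*Proof* The quantity $\varphi(x)$ is the expectation of $(T_n/T_N)^s$ when $\theta$ is drawn from the posterior and $Y$ is then drawn from $p(\cdot|\theta)$. Given $\theta$,

$$\eta(T_N-T_n)\mid J'\sim\mathrm{Gamma}(ma+J'),\qquad J'\sim\mathrm{Poisson}(m\xi).$$

Fix $j$ and put $\ell=\alpha+j$. By Lemma 1(a), given $J=j$ and $J'=j'$, the ratio $T_n/T_N$ has the $\mathrm{Beta}(\ell-s,ma+j')$ distribution. Its $s$th moment is

$$\frac{\Gamma(\ell)\,\Gamma(Na+j+j'-s)}{\Gamma(\ell-s)\,\Gamma(Na+j+j')}=\frac1{B(\ell-s,s)}\int_0^1t^{Na+j+j'-s-1}(1-t)^{s-1}\mathrm dt .$$

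Since $f$ is nondecreasing, the law of $\xi$ given $J=j$ is stochastically at least as large as $\mathrm{Gamma}(j+1,n)$. Hence, for $0<t<1$,

$$E(t^{J'}\mid J=j,x)=E(e^{-m\xi(1-t)}\mid J=j,x)\le\left(\frac r{1-\delta t}\right)^{j+1},$$

with equality if $f$ is constant. Now substitute $t=w/(r+\delta w)$, for which

$$\frac r{1-\delta t}=r+\delta w,\qquad 1-t=\frac{r(1-w)}{r+\delta w},\qquad \mathrm dt=\frac{r\,\mathrm dw}{(r+\delta w)^2}.$$

We obtain

$$E\{(T_n/T_N)^s\mid J=j,x\}\le\frac{r^s}{B(\ell-s,s)}\int_0^1w^{\ell-s-1}(1-w)^{s-1}g(w)\,\mathrm dw ,\tag{15}$$

again with equality if $f$ is constant.

Put $G(z)=g(e^{-z})$. Then $G(0)=1$, $0<G\le1$, and

$$\log G(z)=-maz-(Na-1)\log(r+\delta e^{-z})$$

is concave. In the notation of Lemma 2 with $\lambda=\ell-1$, the right side of (15) equals $r^sEG(Z_s)$, and $EG(Z_1)=A_j$. Lemmas 2 and 3 therefore give

$$\varphi(x)\le r^sE\{F(b+J)\mid x\},\qquad F(z)=\left(\frac z{z+\delta}\right)^s .$$

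The function $F$ is increasing, and $F''(z)$ has the sign of $(s-1)\delta-2z$. Since $b\ge s$, $F$ is concave on $[b,\infty)$. Jensen's inequality and Lemma 1(b) yield $\varphi(x)\le r^sF\{b/(1-U)\}$, which is the claim. □

**Lemma 5** *Let $K=K_n\sim\mathrm{Poisson}(n\xi)$ and $\beta=(\alpha-2+\delta)/2$. Then*

$$D<\delta\,E\frac1{\alpha+K+\beta}.$$

*Proof* For $c>0$ we have

$$E\frac1{c+K_k}=\int_0^1(1-v)^{c-1}e^{-k\xi v}\mathrm dv .\tag{16}$$

Let $\psi$ be the digamma function. By (3), $\Lambda_k(\xi):=E_\theta\log(\eta T_k/k)=E\psi(ka+K_k)-\log k$. Differentiating the Poisson expectation gives $\Lambda_k'(\xi)=kE\{1/(ka+K_k)\}$.

We also have $E_\theta(\eta T_k)=k(a+\xi)$ and $E_\theta(\eta T_k)^{-1}\le E(K_k+1)^{-1}\le1/(k\xi)$. Jensen's inequality then gives $\log\xi\le\Lambda_k(\xi)\le\log(a+\xi)$. Hence $D=\Lambda_N-\Lambda_n$ tends to zero as $\xi\to\infty$.

Integrate $\Lambda_n'-\Lambda_N'$ over $(\xi,\infty)$, using (16) and rescaling $v$ by $r$ when $k=N$. The result is

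$$D=\int_0^\infty e^{-n\xi v}\,\frac{(1-v)_+^{\alpha-1}-(1-rv)_+^{Na-1}}v\,\mathrm dv .\tag{17}$$

Fubini's theorem applies because the numerator has bounded support and is $O(v)$ at zero.

For $0<v<1$, since $Na=\alpha/r$,

$$\log\frac{(1-rv)^{Na-1}}{(1-v)^{\alpha-1}}=\sum_{i\ge1}\{\alpha-1-(\alpha-r)r^{i-1}\}\frac{v^i}i .$$

The expression in braces is increasing in $i$. It equals $-\delta$ for $i=1$ and $2\delta\beta$ for $i=2$. Using $2/(i+1)\ge1/i$, and using $e^z\ge1+z$ twice, we get

$$\frac{(1-rv)^{Na-1}}{(1-v)^{\alpha-1}}\ge1-\delta v+2\delta\beta\sum_{i\ge2}\frac{v^i}i\ge1-\delta v\{1+\beta\log(1-v)\}\ge1-\delta v(1-v)^\beta .$$

So the fraction in (17) is at most $\delta(1-v)^{\alpha+\beta-1}$ on $(0,1)$. It is negative on $(1,1/r)$ and zero beyond $1/r$. The claim follows from (16). □

We can now prove (9). Put $W=\alpha+K$. By (3), $1-U\sim\mathrm{Beta}(b,a+K)$ given $K$. Using $\log(1+z)\ge z-z^2/2$ for $z\ge0$, together with $b\ge1$ and $\delta<1$, we find

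$$E_\theta\left[\log\left\{1+\frac{\delta(1-U)}b\right\}\,\Big|\,K\right]\ge\frac\delta W-\frac{b+1}{2b}\,\frac{\delta^2}{W(W+1)}\ge\frac\delta W-\frac{\delta^2}{W(W+\delta)}=\frac\delta{W+\delta}.$$

Combining this with (14) and Lemmas 4 and 5 gives

$$R(\theta,\hat p_\pi)-R(\theta,\hat p^*_\pi)>s\delta\,E\left(\frac1{W+\delta}-\frac1{W+\beta}\right)=s\delta(\beta-\delta)\,E\frac1{(W+\delta)(W+\beta)} .$$

Here $\beta-\delta=(nd-4-2\delta)/4$, which is positive because $nd\ge6$.

The function inside the last expectation is convex in $W$, and

$$\bar W:=EW=\frac n2\left(d+\frac{\|\mu\|^2}{\sigma^2}\right)\ge\alpha\ge3 .$$

Since $\bar W+\delta\le4\bar W/3$ and $\bar W+\beta\le3\bar W/2$, the expectation is at least $1/(2\bar W^2)$. This proves (9). □

*Proof of Proposition 1* For $s=1$ and $f=1$, (11) gives $P(J=j\mid x)\propto(\alpha-1)_jU^j/(a)_j$. Also, (15) holds with equality, so $\varphi=rE(A_J\mid x)$. The stated formula follows from $(\alpha-1)_j(\alpha+j-1)=(\alpha-1)(\alpha)_j$.

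By exchangeability, $E_\theta(T_n/T_N)=r$, so $D\ge0$ by Jensen's inequality. By (14) and the lower bound in Lemma 3, the risk gain is at most $\log\{1+2\delta/(\alpha-1)\}\le4\delta/(nd-2)$. For the lower bound, take $\mu=0$ in (9) and use $nd-6\ge nd/4$. □

### 3.3 Proof of Theorem 3(ii)

We use the method of Blyth (1951) with slowly varying cutoffs, in the tradition of Brown and Hwang (1982) and Brown et al. (2008). Maruyama and Strawderman (2023) used cutoffs in both the scale and the size of the mean for point estimation. Here a single cutoff on the plane suffices.

*Step 1: coordinates.* Define

$$\omega=\big(\log\sigma^2,\ \log\{\sigma^2(1+\xi)\}\big),\qquad \hat\omega=\big(\log\{T_n(1-U)\},\ \log T_n\big),\qquad \Delta=\|\hat\omega-\omega\| .$$

Since $\mathrm d\omega=\mathrm d\xi\,\mathrm d\eta/\{(1+\xi)\eta\}$, Theorem 2 shows that the image of $\pi^*$ under $\theta\mapsto\omega$ is at most $C$ times Lebesgue measure on $\mathbb R^2$.

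The first coordinate of $\hat\omega-\omega$ is the logarithm of a $\mathrm{Gamma}(b)$ variable. The second is $\log Z$, where $Z=\eta T_n/(1+\xi)$ satisfies

$$E_\theta Z=\frac{n(a+\xi)}{1+\xi}\le\alpha,\qquad E_\theta Z^{-1}\le(1+\xi)E\frac1{K+1}\le2 .$$

Consequently $C_1:=\sup_\theta E_\theta(1+\Delta)^7$ is finite.

*Step 2: cutoffs.* For $0<\varepsilon<1$, put $Q=\varepsilon^{-2/\varepsilon}$ and $\rho=1+\|\omega\|$, and define

$$H(\omega)=\rho^{-\varepsilon}(1+\rho/Q)^{-2},\qquad \hat H=H(\hat\omega).$$

Then $\int H\,\mathrm d\pi^*<\infty$, and $H\to1$ pointwise as $\varepsilon\to0$.

At every point $\omega'$ of the segment joining $\omega$ and $\hat\omega$, we have $1+\|\omega'\|\ge\rho/(1+\Delta)$. It follows that

$$\frac{\hat H}H\le(1+\Delta)^3,\qquad \left|\log\frac{\hat H}H\right|\le(1+\Delta)^2\left(\frac\varepsilon\rho+\frac2{Q+\rho}\right).$$

In particular, $\int E_\theta\hat H\,\mathrm d\pi^*<\infty$. The inequality $e^z-1-z\le\frac12z^2\max(1,e^z)$, applied with $z=\log(\hat H/H)$, gives

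$$\begin{aligned}
\mathcal E_\varepsilon&:=\int E_\theta\left(H\log\frac H{\hat H}-H+\hat H\right)\mathrm d\pi^*\\
&\le\frac{CC_1}2\int_{\mathbb R^2}\rho^{-\varepsilon}\left(\frac\varepsilon\rho+\frac2{Q+\rho}\right)^2\mathrm d\omega\\
&\le C_2\int_1^\infty\left\{\frac{\varepsilon^2}{\rho^{1+\varepsilon}}+\frac{\rho^{1-\varepsilon}}{(Q+\rho)^2}\right\}\mathrm d\rho
\ \le\ C_2\left\{\varepsilon+Q^{-\varepsilon}\left(1+\frac1\varepsilon\right)\right\},
\end{aligned}$$

where $C_2$ does not depend on $\varepsilon$. Since $Q^{-\varepsilon}=\varepsilon^2$, we conclude that $\mathcal E_\varepsilon\to0$.

*Step 3: conclusion.* Write $q^*=\hat p^*_\pi$, which has finite risk. Suppose that a predictive density $q$ satisfies $R(\theta,q)\le R(\theta,q^*)$ for all $\theta$. Then $q>0$ almost everywhere and $E_\theta\log(q/q^*)\ge0$. Put $\bar q=(q+q^*)/2$ and $z=\log(\bar q/q^*)\ge-\log2$. We have

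$$E_\theta z\ge\tau(\theta):=E_\theta\log\frac{\bar q}{\sqrt{qq^*}}\ge0 .\tag{18}$$

For positive $H$ and $\hat H$ and any real $z$, Young's inequality gives

$$Hz\le\left(H\log\frac H{\hat H}-H+\hat H\right)+\hat He^z-\hat H .\tag{19}$$

Let $M^*(x)$ be the marginal density of $X$ under $\pi^*$. By Theorem 2, the marginal density of $(X,Y)$ is $M^*(x)q^*(y|x)$. Since $\hat H$ depends only on $X$,

$$\int E_\theta(\hat He^z)\,\mathrm d\pi^*=\iint\hat H\,M^*(x)\,\bar q(y|x)\,\mathrm dy\,\mathrm dx=\int E_\theta\hat H\,\mathrm d\pi^*<\infty .$$

Integrating (19) and using (18), we obtain $\int H\tau\,\mathrm d\pi^*\le\mathcal E_\varepsilon$. Letting $\varepsilon\to0$, Fatou's lemma gives $\int\tau\,\mathrm d\pi^*=0$, so $\tau(\theta)=0$ for some $\theta$.

The density of $(X,Y)$ is positive everywhere, and $\bar q>\sqrt{qq^*}$ wherever $q\ne q^*$. Hence $q=q^*$ almost everywhere, and $q^*$ is admissible. This completes the proof of Theorem 3. □
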